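# Sparse Representation in Pairs of Bases beyond the Uncertainty Principle: Polynomial Time under Bounded Cancellation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Elad and Bruckstein proved that linear programming finds a representation in two orthonormal bases of $\mathbb R^N$ with coherence $M$ whenever it has fewer than $0.9142/M$ terms. We replace $0.9142$ by an arbitrary constant $C$, using a different algorithm and one assumption: no partial sum of the representation is shorter than $1/\kappa$ times its coefficient vector. In $N^{O_C(\log 2\kappa)}$ operations, a deterministic search produces a list containing every such representation whose terms are linearly independent. The assumption is automatic in the range of Elad and Bruckstein. It also holds for all coefficients on well-conditioned supports and, as $M\to0$, for nearly all sign patterns on any support of size $C/M$. Examples show that no list of polynomial length suffices if either $C$ or $\kappa$ is allowed to grow.

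## 1 Introduction

A signal $S\in\mathbb R^N$, $N\ge2$, has exactly one expansion in an orthonormal basis $\Phi$, and exactly one in a second orthonormal basis $\Psi$. If we may use all the columns $d_1,\dots,d_{2N}$ of $D=[\Phi\ \Psi]$, called atoms, it has infinitely many. The shortest ones solve

$$(P_0)\qquad \text{Minimize }\ \|\gamma\|_0\quad\text{subject to}\quad S=D\gamma .$$

Here $\|\gamma\|_0=K_1+K_2$, where $K_1$ and $K_2$ count the atoms taken from $\Phi$ and from $\Psi$. Guarantees for this problem are expressed through the coherence

$$M=\max_{i,j}|\langle\phi_i,\psi_j\rangle| .$$

Donoho and Huo [1] proved that minimizing $\sum|\gamma_i|$ solves $(P_0)$ when $\|\gamma\|_0<\frac12(1+1/M)$. Elad and Bruckstein [2] raised the bound to $(\sqrt2-0.5)/M$. They also proved the uncertainty principle $M^2K_1K_2\ge1$ for nonzero solutions of $D\gamma=0$. It gives uniqueness below $1/M$ terms, and linear independence of any set of fewer than $2/M$ atoms.

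Feuer and Nemirovski [3] showed that the constant $\sqrt2-0.5$ is sharp for $\ell_1$ minimization, so further progress needs another algorithm. For spikes and complex sinusoids, Dragotti and Lu [4] use Prony's method to list all representations with $M^2K_1K_2<1/2$. Their method extends to some other structured pairs. Abo Khamis et al. [5] studied the lengths of such lists and asked for efficient listing algorithms. Much larger sparsity is allowed when the support, or at least its part in one basis, is random [6, 7, 8].

Here the bases are arbitrary, the guarantee is deterministic, and $M^2K_1K_2$ may exceed $1$. Past that point the terms of a representation can cancel, and we measure how nearly they do so. Let $\|\cdot\|$ be the Euclidean norm and $\gamma_X$ the restriction of $\gamma$ to an index set $X$. Define $\kappa(\gamma)$ as the least number, possibly infinite, such that

$$\|\gamma_X\|\le\kappa(\gamma)\,\|D\gamma_X\|\qquad\text{for every }X. \tag{1}$$

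Call a representation *irreducible* if its atoms are linearly independent. Every solution of $(P_0)$ is irreducible. Our main result is the following.

> **Theorem.** Given $\Phi,\Psi,S$ and integers $R,\kappa\ge1$, a deterministic algorithm uses
> $$N^{O\left(\min\left\{\kappa^8R\log(2\kappa R),\ \ R^{10}\log 2\kappa\right\}\right)}$$
> arithmetic operations and comparisons to produce a list of representations of $S$ with the following property. If
> $$S=D\gamma,\qquad M^2K_1K_2\le R,\qquad \kappa(\gamma)\le\kappa,$$
> then the list contains every irreducible representation of $S$ supported within the support of $\gamma$.
>
> In particular, its sparsest member has at most $\|\gamma\|_0$ terms, and $\gamma$ itself is listed if it solves $(P_0)$.

The implied constant is absolute. A representation with at most $C/M$ terms has $M^2K_1K_2\le C^2/4$. Thus, for all fixed $C$ and $\kappa$, the problem $(P_0)$ is solved in polynomial time whenever it has a solution with $\|\gamma\|_0\le C/M$ and $\kappa(\gamma)\le\kappa$.

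To see when the last condition holds, let $I,J$ be the two parts of the support, and let $\sigma$ be the operator norm of $\Phi_I^T\Psi_J$. Expanding $\|D\gamma_X\|^2$ gives

$$\kappa(\gamma)^2\le\frac1{1-\sigma}\quad\text{if }\sigma<1,\qquad\text{and always}\quad \sigma\le M\sqrt{K_1K_2}. \tag{2}$$

Hence the ranges of [1] and [2] lie within the case $R=1$, $\kappa=2$. For any $C$, the theorem covers all coefficients on every support with $\sigma$ bounded away from $1$. This consequence extends to complex pairs, which are real pairs in dimension $2N$ with $K_1,K_2$ at most doubled. Even when $\sigma=1$, Section 2 shows that most sign patterns give $\kappa(\gamma)\le40$ if $M$ is small in terms of $R$.

Section 3 shows that, for listing, the exponent has the optimal order in $\kappa$ when $R$ is fixed. It is also optimal in $R$, up to a logarithm, when $\kappa\ge4$ is fixed. Sections 4 and 5 prove the two bounds of the theorem.

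Several tools are borrowed. The Hilbert–Schmidt estimate goes back to Donoho and Stark [9]. Kelner et al. [10] exploit a Gram matrix with few small eigenvalues; here only small submatrices have that property. Our scores resemble those of MUSIC [11], and atoms are added in batches as in stagewise matching pursuit [12]. We also use Maurey's sampling argument [13], a determinant potential familiar from online learning [14], and the splitting argument of Marcinkiewicz interpolation.

## 2 An Uncertainty Principle for Large Supports

A large set of atoms may have linear dependencies. We first show that it has few of them, even if approximate ones are counted.

Fix $K_1,K_2\ge1$ with $M^2K_1K_2\le R$, and a support $\Gamma$ with these sizes. To balance the two bases, put $n_b=\lceil\sqrt{2K_b}\,\rceil\le2\sqrt{K_b}$ for $b=1,2$. For an atom of basis $b$ define

$$a_i=n_bd_i,\qquad \mu_i=n_b^{-2}.$$

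With $\rho=4\sqrt R$ we have $|\langle a_i,a_j\rangle|\le\rho$ for $i\ne j$, and $\mu(\Gamma)\le1$.

For functions on the index set, the integral $\int x=\sum\mu_ix_i$, the inner product $(x,y)$ and the norms $\|x\|_1,\|x\|_2$ refer to the measure $\mu$. Functions supported on $\Gamma$ satisfy $\|x\|_1\le\|x\|_2\le\|x\|_\infty$. Define

$$Ax=\sum_i\mu_ix_ia_i,\qquad (A^*v)_i=\langle a_i,v\rangle .$$

The substitution $x_i=\gamma_i/\sqrt{\mu_i}$ gives $Ax=D\gamma$ and $\|x\|_2=\|\gamma\|$.

Let $b_j(i)=\langle a_i,a_j\rangle$ for $i\neq j$, and $b_j(j)=0$. Then $A^*A=\mathrm{Id}+E$, where $Ex=\sum_j\mu_jx_jb_j$ is self-adjoint. Parseval's identity in the two bases and the bound $|b_j|\le\rho$ give

$$\|A^*v\|_2^2=2\|v\|^2,\qquad \|Ex\|_2\le\|x\|_2,\qquad \|Ex\|_\infty\le\rho\|x\|_1. \tag{3}$$

For a set $\Omega$, the compression $E_\Omega=1_\Omega E1_\Omega$ has Hilbert–Schmidt norm at most $\rho\mu(\Omega)$. Therefore

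$$E_\Omega\text{ has at most }\rho^2\mu(\Omega)^2/\theta^2\text{ eigenvalues of modulus }\ge\theta. \tag{4}$$

Let $Y_0$ be the image under $A$ of the eigenspaces of $E_\Omega$, acting on functions supported on $\Omega$, with eigenvalue at most $-1/2$. Let $Y_1$ be the image of the other eigenspaces. These two spaces are orthogonal. Each $y\in Y_1$ equals $Ax$ with $x$ supported on $\Omega$ and $\|x\|_2^2\le2\|y\|^2$. For $p\notin\Omega$ it follows that

$$\langle a_p,y\rangle^2=(Ex)_p^2\le2\rho^2\mu(\Omega)\|y\|^2 .$$

Linear dependencies among the atoms are eigenfunctions with eigenvalue $-1$. We have proved the following.

> **Lemma 1.** Let $\mu(\Omega)\le\Lambda$ and $\Delta=4\rho^2\Lambda^2$. The dependencies among the atoms of $\Omega$ form a space of dimension at most $\Delta$. The span of these atoms is an orthogonal sum $Y_0\oplus Y_1$ with $\dim Y_0\le\Delta$. The projection $P_1$ onto $Y_1$ satisfies $\|P_1a_p\|^2\le2\rho^2\Lambda$ for all $p\notin\Omega$.

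Since there are few directions of cancellation, few sign patterns can follow one of them. We verify this in the original Euclidean coordinates.

Assume $|I|\le|J|$ and put $U=\Phi_I^T\Psi_J$. Let $V$ be spanned by the eigenvectors of $U^TU$ with eigenvalue at least $1/2$, so that $\dim V\le2R$. A unit vector $u\in V$ equals $U^Tu'$ with $\|u'\|\le2$. Hence $u_j^2\le4M^2|I|\le4M\sqrt R$.

Take $\epsilon=1/40$ and an $\epsilon$-net of the unit sphere of $V$ with at most $120^{2R}$ points. Choose the signs of $\gamma$ uniformly at random. For each net point $u$, Hoeffding's inequality gives

$$\sum_{j\in J:\ \gamma_ju_j<0}u_j^2\ \ge\ \frac14 \tag{5}$$

except with probability $\exp(-1/(32M\sqrt R))$.

Suppose (5) holds throughout the net. Suppose also that a restriction of $\gamma$, rescaled to unit norm, has parts $x,y$ with $\|\Phi_Ix+\Psi_Jy\|\le\epsilon$. Then $\|x+Uy\|\le\epsilon$ and $\|y+U^Tx\|\le\epsilon$. Consequently $\|y\|\ge1/2$ and $\|y-U^TUy\|\le2\epsilon$, so $y$ is within $4\epsilon$ of $V$. Thus $\|y-\theta u\|\le5\epsilon=1/8$ for a net point $u$ and some $\theta\in[0.4,1]$. But (5) gives $\|y-\theta u\|\ge\theta/2\ge1/5$. This contradiction yields:

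> **Proposition 2.** On any support with $M^2K_1K_2\le R$, all but a fraction $120^{2R}\exp(-1/(32M\sqrt R))$ of the sign patterns give $\kappa(\gamma)\le40$, whatever the magnitudes of the coefficients.

## 3 Multiplicity of Sparse Representations

Uniqueness fails in the range we consider, and the number of representations limits the speed of any listing algorithm. We give two examples built from subspace combs, whose abundance is also used in [15].

Let $N=2^n$ with $n\ge4$ even. Let $\Phi$ and $\Psi$ be the spike and Walsh–Hadamard bases on $\mathbb F_2^n$, so that $M=N^{-1/2}$. If $V$ is a subspace with $\sqrt N$ elements, the Walsh atoms indexed by $V^\perp$ span the functions constant on the cosets of $V$. Their sum is $1_V$.

First let $R\le\sqrt N$ be a power of two, and take a subspace $U\supset V$ with $|U|=R\sqrt N$. The spikes in $U$ and the Walsh atoms in $V^\perp$ span a space of dimension $K=|U|+\sqrt N-R$. Choose $S$ generically in this space, so that its values on $U$ are distinct and no representation has fewer than $K$ terms.

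In each of the $R$ cosets of $V$ inside $U$, select a value of $S$ from the middle half of its values there. Let $c$ equal the selected value on each such coset, and equal $S$ outside $U$. Then $S=(S-c)+c$ uses at most $|U|-R$ spikes and $\sqrt N$ Walsh atoms. It therefore solves $(P_0)$, and $M^2K_1K_2\le R$.

A partial sum of this representation has the form $p+c'$, where $p$ is a restriction of $S-c$ and $c'$ is constant on cosets. On at least a quarter of each coset we have $pc'\ge0$. Hence $\|c'\|\le2\|p+c'\|$ and $\|p\|\le3\|p+c'\|$, which gives $\kappa(\gamma)\le\sqrt{13}<4$.

For the second example, fix a subspace $V_0$ with $2^{-r}\sqrt N$ elements, where $1\le r\le n/2$, and let $S=1_{V_0}$. Every subspace $V\supset V_0$ of size $\sqrt N$ gives a representation

$$S=-1_{V\setminus V_0}+1_V,\qquad M^2K_1K_2=1-2^{-r}.$$

Here $\sigma<1$, so the representation is irreducible, and (2) gives $\kappa(\gamma)^2\le2^{r+1}$. The choices of $V$ are the $r$-dimensional subspaces of a space of dimension $n/2+r$. There are at least $2^{rn/2}$ of them. Together the examples show:

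> **Proposition 3.** For the spike and Walsh–Hadamard pair, with $R$ and $r$ as above:
>
> 1. Some signal has at least $(\sqrt N/2)^R$ solutions of $(P_0)$ with $M^2K_1K_2\le R$ and $\kappa(\gamma)\le4$.
> 2. Some signal has at least $N^{r/2}$ irreducible representations with $M^2K_1K_2\le1$ and $\kappa(\gamma)^2\le2^{r+1}$.

The exponent of a listing algorithm must therefore grow at least linearly in $R$ and at least logarithmically in $\kappa$.

## 4 Finding Sparse Representations via a Bounded Search

The algorithm runs all short programs in a small instruction set. We shall show that every representation named in the theorem is the output of one of them.

The expansions in a single basis are listed directly. We may therefore assume $K_1,K_2\ge1$, and we try all values of the integers $n_1,n_2\le 2N$. Fix an integer $\Lambda$, to be chosen later, and put

$$\lambda=\frac1{2\rho^2\Lambda},\qquad B=\frac{16}\lambda,\qquad \Delta=4\rho^2\Lambda^2 .$$

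A program maintains two disjoint index sets $T$ and $Z$, both initially empty. The other indices are called *free*. Let $W$ be the span of $S$ and the atoms in $T$, and define

$$\langle v,w\rangle_Z=\langle v,w\rangle+\lambda\sum_{p\in Z}\langle a_p,v\rangle\langle a_p,w\rangle .$$

Let $\Pi$ be the orthogonal projection onto $W$ for this inner product. The *score* of a free index is

$$\ell_i=\max\{\langle a_i,w\rangle^2:\ w\in W,\ \|w\|_Z\le1\}.$$

The instructions are as follows, with ties broken by index.

1. ACCEPT moves the free index of highest score to $T$. It does this a stated number of times, recomputing the scores each time.
2. REJECT moves the free index of highest score to $Z$.
3. GROW forms $v=\Pi(\pm a_{j_1}\pm\dots\pm a_{j_t})$ from stated signs and indices. It moves to $T$ a stated number of the free indices with largest $|\langle a_i,v\rangle|$.
4. DROP removes a stated index from $T$.

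At the end, the program outputs the representation supported on $T$, provided those atoms are independent and their span contains $S$.

The *length* of a program counts its instructions and the integers they state. Scores and projections are found by solving linear systems. Running all programs of length at most $\mathcal L$ thus takes $N^{O(\mathcal L)}$ operations.

Now fix $\gamma$ as in the theorem, with support $\Gamma$, and write $S=Ax$. At any stage put

$$g=x1_{\Gamma\setminus T},\qquad s=Ag\in W .$$

While $g\ne0$, we choose the next instruction by looking at the free index $p$ of highest score. If $p\in\Gamma$, we accept it. If $p\notin\Gamma$ and $\ell_p>B$, we reject it. Otherwise all scores are at most $B$, and we use the GROW instruction constructed next. Under this rule $Z$ never meets $\Gamma$.

**One GROW instruction.** For a free index $j$ and $w\in W$, the Cauchy–Schwarz inequality gives

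$$|\langle a_j,w\rangle_Z|\le\Big(\sqrt B+\rho\sqrt{\lambda|Z|}\Big)\|w\|_Z .$$

Since also $\Pi s=s$, we obtain

$$\|\Pi a_j\|^2\le\|\Pi a_j\|_Z^2\le B':=2B+2\lambda\rho^2|Z|,\qquad s=\sum_j\mu_jg_j\,\Pi a_j. \tag{6}$$

Assume that $\|s\|\ge\|g\|_2/\kappa_0$. By (1) this always holds with $\kappa_0=\kappa$; Section 5 will use another value. Put $m=\|g\|_1^2/\|g\|_2^2$, and rescale so that $\|g\|_2=1$.

Draw $t$ independent indices with probabilities $\mu_j|g_j|/\|g\|_1$. Let $\tilde s$ be the average of the vectors $\|g\|_1\operatorname{sign}(g_j)\Pi a_j$. By (6), $\mathbb E\|\tilde s-s\|^2\le B'm/t$ and $\|s\|^2\le B'm$. Hence some sample of size

$$t=\lceil4B'm/\|s\|^2\rceil\le5\kappa_0^2B'm \tag{7}$$

has $\|\tilde s-s\|\le\|s\|/2$. The angle between $\tilde s$ and $s$ is then at most $\pi/6$. So the unit vector $v=\tilde s/\|\tilde s\|$ satisfies $(A^*v,g)=\langle v,s\rangle\ge1/(2\kappa_0)$.

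Let $C$ consist of the free indices with $|\langle a_i,v\rangle|>1/(4\kappa_0\sqrt m)$. A GROW instruction adds exactly this set. The indices outside $C$ contribute at most $1/(4\kappa_0)$ to $(A^*v,g)$. Since $\|A^*v\|_2^2=2$, we conclude that

$$\mu(C)\le32\kappa_0^2m,\qquad \|g1_C\|_2^2\ge\frac{1}{32\kappa_0^2}. \tag{8}$$

The instruction thus multiplies $\|g\|_2$ by at most $\omega=1-1/(64\kappa_0^2)$. Every step uses up a free index, so the run ends with a set $T=\Omega\supset\Gamma$.

**All GROW instructions together.** Let $g_1,g_2,\dots$ be the functions $g$, without rescaling, just before the successive GROW instructions, followed by the zero function. Let $r_l=\|g_l\|_2$, and let $\nu_l$ be the measure of the support of $g_l-g_{l+1}$. These supports are disjoint subsets of $\Gamma$, so $\sum\nu_l\le1$. Moreover,

$$\|g_l-g_{l+1}\|_2^2=r_l^2-r_{l+1}^2\le2r_l(r_l-r_{l+1}).$$

Two applications of Cauchy–Schwarz give

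$$\|g_k\|_1\le\sum_{l\ge k}\sqrt{\nu_lr_l}\,\sqrt{2(r_l-r_{l+1})}\le\Big(2r_k\sum_{l\ge k}\nu_lr_l\Big)^{1/2}.$$

The value of $m$ at the $k$-th GROW therefore satisfies $m_k\le2\sum_{l\ge k}\nu_l\omega^{l-k}$, and so $\sum m_k\le128\kappa_0^2$. By (7) and (8), with $B'$ evaluated at the final $Z$,

$$\text{total measure added}\le2^{12}\kappa_0^4,\qquad \text{total sample size}\le640\kappa_0^4B'. \tag{9}$$

The first bound does not depend on $\Lambda$ or $Z$. We may thus take $\kappa_0=\kappa$ and $\Lambda=2^{13}\kappa^4$, and obtain $\mu(\Omega)\le\Lambda$.

**The number of rejections.** Let $p_1,\dots,p_n$ be the rejected indices, in order. None lies in $\Omega$. At the $t$-th rejection, scale a vector attaining the highest score to get $w_t\in W$ with

$$\langle a_{p_t},w_t\rangle=1,\qquad \|w_t\|^2+\lambda\sum_{k<t}\langle a_{p_k},w_t\rangle^2\le\frac1B. \tag{10}$$

We have $|\langle a_{p_k},w_t\rangle|\le1$ for all $k$. For $k<t$ this follows from (10). For $k\ge t$ it holds because $p_k$ was then free, with a score no larger than that of $p_t$.

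Let $\mathbf W$ and $\mathbf G$ be the matrices with columns $w_t$ and $a_{p_t}$. Put $v_k=\mathbf W^Ta_{p_k}\in[-1,1]^n$ and

$$H_t=B^{-1}\mathrm{Id}+\mathbf W^T\mathbf W+\lambda\sum_{k\le t}v_kv_k^T .$$

By (10), the $t$-th diagonal entry of $H_{t-1}$ is at most $2/B$, while the $t$-th entry of $v_t$ is $1$. Cauchy–Schwarz gives $v_t^TH_{t-1}^{-1}v_t\ge B/2$, and hence $\det H_t\ge9\det H_{t-1}$. By Sylvester's determinant identity,

$$9^n\le\det(\mathrm{Id}+\lambda \mathbf F),\qquad \mathbf F=\mathbf G^T\mathbf WH_0^{-1}\mathbf W^T\mathbf G .$$

We bound this determinant from above. Since $H_0^{-1}\preceq B\,\mathrm{Id}$, the trace of $\lambda\mathbf F$ is at most $16n^2$.

Next, all the $w_t$ lie in the span $Y_0\oplus Y_1$ of Lemma 1. With $P_0,P_1$ the two projections, this gives $\mathbf WH_0^{-1}\mathbf W^T\preceq P_0+P_1$. Therefore

$$\lambda \mathbf F\preceq\lambda\mathbf G^TP_0\mathbf G+\lambda\mathbf G^TP_1\mathbf G .$$

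The first matrix on the right has rank at most $\Delta$. The second has trace at most $2\lambda\rho^2\Lambda n=n$. By Weyl's inequalities, the eigenvalues of $\lambda\mathbf F$ after the largest $\Delta$ sum to at most $n$. Hence

$$9^n\le(1+16n^2)^\Delta e^n,\qquad\text{so}\qquad n=O(\Delta\log\Delta). \tag{11}$$

This argument used only the rejection rule and the inequality $\mu(\Omega)\le\Lambda$.

**The length of the program.** Since $\kappa_0^4\le\Lambda$, we have $\kappa_0^4B'\le16\Delta+n$. By (9) and (11), the GROW and REJECT instructions have total length $O(\Delta\log\Delta)$. Consecutive acceptances form one instruction, so they add only a constant factor.

Finally, take any irreducible representation supported in $\Gamma$, and extend its atoms to a maximal independent subset of $\Omega$. By Lemma 1, at most $\Delta$ DROP instructions leave exactly this subset. The program then outputs the representation. As $\Delta=O(\kappa^8R)$, we have obtained the first bound of the theorem:

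> Programs of length $O(\kappa^8R\log(2\kappa R))$ produce all the required representations.

## 5 Improving the Bound for Strong Cancellation

A GROW instruction is expensive when $\|s\|$ is much smaller than $\|g\|_2$. In that case, however, $E$ has eigenvalues of large modulus on the missing part of the support. We shall locate one of the corresponding eigenfunctions at a cost only logarithmic in $\kappa$.

A *top set* of a function is a set on which it takes its largest values; it is specified by its cardinality. To *filter* a set $C$ is to keep, within $C$, a top set of a stated sum $\pm b_{i_1}\pm\dots\pm b_{i_t}$. We add one instruction.

5. TRACE uses stated indices $j_0,\dots,j_k$ to compute, with pointwise products,
$$f_0=A^*\Pi a_{j_0},\qquad f_t=E\big(|f_{t-1}|\,b_{j_t}\big). \tag{12}$$
It takes a top set $C_1$ of $|f_k|$ and filters it to $C_1'$. It then takes a top set $C_2$ of $|E1_{C_1'}|$ and filters it to $C_2'$. The free members of $C_2'$ are moved to $T$.

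The rules for accepting and rejecting are unchanged. When neither applies and $\|s\|\ge\|g\|_2/6$, we use GROW with $\kappa_0=6$. Otherwise we use TRACE, with data chosen as follows. Rescale so that $\|g\|_2=1$ and $\|s\|<1/6$, and write $\Gamma'=\Gamma\setminus T$ and $\beta=1/(16\rho)$.

**The core of the missing support.** Let $e_1,\dots,e_r$ be an orthonormal eigenbasis for the eigenvalues of $E_{\Gamma'}$ of modulus at least $1/4$. By (4), $r\le16\rho^2$. Define

$$L=\{i\in\Gamma':\ |g_i|\le1/\beta\ \text{ and }\ |e_l(i)|\ge\beta\text{ for some }l\},\qquad F=\Gamma'\setminus L .$$

On the part of $F$ where $|g|\le1/\beta$, all the $|e_l|$ are below $\beta$. The compression of $E$ to this part has norm at most $1/4+r\beta^2\le5/16$. The rest of $F$ has measure at most $\beta^2$, so the entries of $E_F$ that involve it have Hilbert–Schmidt norm at most $\sqrt2\rho\beta<1/8$.

Thus $E_F$ has norm at most $1/2$. The self-adjoint operator

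$$Q=(\mathrm{Id}+E_F)^{-1}1_F=\sum_{k\ge0}(-1_FE)^k1_F$$

has norm at most $2$.

**A short chain from the core to the signal.** Put

$$z=A^*s=g+Eg,\qquad y=Qz,\qquad w=g-y .$$

Since $\|z\|_2\le\sqrt2/6$, we have $\|y\|_2\le1/2$ and $\|w\|_2\ge1/2$. From $y=g1_F+QE(g1_L)$ we get

$$w=\sum_{k\ge0}(-1_FE)^k(g1_L). \tag{13}$$

The function $A^*Aw$ vanishes on $F$, which supports $y$. Hence $\|Aw\|^2=(z,w)$.

Let $X=\{|w|>|y|\}$ and $\tau^2=\int|w||y|$. Pointwise $|g1_X-w|=\min(|w|,|y|)$, so $\|g1_X-w\|_2\le\tau$. Applying (1) to $X$ gives

$$\tfrac12-\tau\le\|g1_X\|_2\le\kappa\big(\|Aw\|+\sqrt2\,\tau\big).$$

Therefore $\max(\|Aw\|,\tau)\ge1/(7\kappa)$. With $\chi=\operatorname{sign}(wy)$ we also have $\tau^2=(z,Q(\chi w))$. So one of the functions $w$ and $Q(\chi w)$ has inner product at least $1/(49\kappa^2)$ with $z$.

Call $v$ a *descendant of depth $k$* if there are functions $v_0,\dots,v_k=v$ supported on $\Gamma'$ such that, pointwise,

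$$|v_0|\le|g|1_L,\qquad |v_{t+1}|\le|Ev_t| .$$

By (13) and the series for $Q$, each of $w$ and $Q(\chi w)$ is a sum of descendants. At most $k+1$ terms have depth $k$. Each of these has $\|v\|_2\le2^{1-k}$, and hence $|(z,v)|\le2^{-k}$.

Let $\delta$ be the largest value of $|(z,v)|$ among all these terms. Using $\min(\delta,2^{-k})\le\sqrt\delta\,2^{-k/2}$, we find

$$\frac1{49\kappa^2}\le\sqrt\delta\sum_{k\ge0}(k+1)2^{-k/2}\le12\sqrt\delta .$$

Thus some descendant $v$, of depth $k$, satisfies

$$|(z,v)|=\delta\ge(25\kappa)^{-4},\qquad k\le4\log_2(25\kappa). \tag{14}$$

**Following the chain backwards.** By (6) and $\|g\|_1\le1$, some $j_0\in\Gamma'$ gives $|(f_0,v)|\ge\delta$ and $\|f_0\|_2\le\sqrt{2B'}$. Fix this index. For a set $X$ and a function $u$ define

$$\pi_t(X)=\max_{j_1,\dots,j_t}\int_X|f_t|,\qquad [u]_t=\sup_{\theta>0}\ \theta^4\,\pi_t\{|u|>\theta\}.$$

If $u$ is supported on $X\subset\Gamma$ and $|u|\le\alpha$, then for every choice of $f_t$,

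$$\int|f_t|(Eu)^2=\sum_j\mu_ju_j\,\big(E(|f_t|b_j),u\big)\le\alpha^2\pi_{t+1}(X). \tag{15}$$

Now let $u$ be any function supported on $\Gamma$. Given $\theta>0$, put $\alpha=\theta/(2\rho)$. By (3), the part of $u$ where $|u|\le\alpha$ contributes at most $\theta/2$ to $|Eu|$ at each point.

Split the rest into the levels $2^l\alpha<|u|\le2^{l+1}\alpha$, for $l\ge0$. By (15), the image of level $l$ under $E$ has norm at most $2^{1-l}[u]_{t+1}^{1/2}/\alpha$ in $L^2(|f_t|\mu)$. These norms sum to at most $4[u]_{t+1}^{1/2}/\alpha$. Chebyshev's inequality then gives

$$\int_{|Eu|>\theta}|f_t|\le\frac{256\rho^2\,[u]_{t+1}}{\theta^4},\qquad\text{that is,}\qquad [Eu]_t\le\beta^{-2}[u]_{t+1}.$$

Applying this along the chain, and using $|v_0|\le\beta^{-1}1_L$, we obtain

$$[v]_0\le\beta^{-2k-4}\pi_k(L).$$

In the other direction, with $\theta_0=\delta/(2\sqrt{2B'})$,

$$\delta\le\int|f_0||v|=\int_0^\infty\pi_0\{|v|>\theta\}\,d\theta\le\frac\delta2+\frac{[v]_0}{3\theta_0^3}.$$

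Hence $\pi_k(L)\ge\beta^{2k+4}\delta\theta_0^3$. By (12), every $f_k$ has $\|f_k\|_2\le\rho^k\sqrt{2B'}$. In view of (14), we can choose $j_1,\dots,j_k$ so that $f=f_k/\|f_k\|_2$ satisfies

$$\int_L|f|\ge\epsilon,\qquad \log(1/\epsilon)=O(\log\rho\,\log2\kappa+\log B'). \tag{16}$$

**The two filters.** Let $e$ be one of the functions $\pm e_l$. Put $u=\pm Ee$, with the sign of the eigenvalue. Then $u\ge e/4$ wherever $e>0$. Also $|u|\le\rho$ and $\|u\|_2\le1$.

Sampling indices with probabilities proportional to $\mu_j|e_j|$ gives an unbiased estimate $\tilde u$ of $u$. It is a positive multiple of a signed sum of $t$ functions $b_j$. At each index, Hoeffding's inequality bounds the probability of $|\tilde u-u|>\theta$ by $2\exp(-t\theta^2/2\rho^2)$.

Given a set $C$ and $0<\nu\le\mu(C)$, some sample of size

$$t=\big\lceil2\rho^2\theta^{-2}\ln(2\mu(C)/\nu)\big\rceil \tag{17}$$

is therefore accurate to within $\theta$ on $C$, outside a set of measure at most $\nu$. Apart from that set, the filtered set $C'=C\cap\{\tilde u\ge2\theta\}$ satisfies

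$$C\cap\{e\ge12\theta\}\ \subset\ C'\ \subset\ \{u\ge\theta\}. \tag{18}$$

The core $L$ is covered by the $2r\le\beta^{-2}$ sets $\{e\ge\beta\}$. By (16) we may choose $e$ with $\int_{e\ge\beta}|f|\ge\epsilon\beta^2$. Put $h=4/(\epsilon\beta^2)^2$ and $C_1=\{|f|\ge h^{-1/2}\}$. The inequalities of Chebyshev and Cauchy–Schwarz give

$$\mu(C_1)\le h,\qquad \mu(C_1\cap\{e\ge\beta\})\ge1/h .$$

Filter $C_1$ with $\theta=\beta/12$ and $\nu=\theta/(8\rho h)$. By (18),

$$\mu(C_1')\ge\frac1{2h},\qquad \int_{C_1'}u\ge\theta\mu(C_1')-2\rho\nu\ge\frac\theta2\mu(C_1').$$

The function $q=E1_{C_1'}/\mu(C_1')$ therefore satisfies

$$|(q,e)|\ge\theta/2,\qquad |q|\le\rho,\qquad \|q\|_2^2\le2h .$$

Take $C_2=\{|q|\ge\theta/4\}$ and put $\zeta=\beta^2/12$. Then

$$\mu(C_2)\le32h/\theta^2,\qquad \int_{C_2}|e|\ge\frac{\theta}{4\rho}=4\zeta .$$

After changing the signs of $e$ and $u$ if necessary, the positive part of $e$ has integral at least $2\zeta$ over $C_2$. Values below $\zeta$ contribute at most $\zeta$. Cauchy–Schwarz now gives $\mu(C_2\cap\{e\ge\zeta\})\ge\zeta^2$.

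Filter $C_2$ with accuracy $\zeta/12$ and exceptional measure $\zeta^2/2$. From (18) and $\|u\|_2\le1$ we obtain

$$\mu(C_2'\cap\Gamma')\ge\zeta^2/2,\qquad \mu(C_2')\le145/\zeta^2. \tag{19}$$

These bounds depend only on $R$. The parameter $\kappa$ affects only the length of the instruction. By (14), (16) and (17), this length is

$$O\big(\rho^6(\log\rho\,\log2\kappa+\log B')\big).$$

**The length of the program.** Since $\mu(\Gamma)\le1$, (19) allows at most $2/\zeta^2=O(R^2)$ TRACE instructions. Together they add measure at most $290/\zeta^4$. The proof of (9) still applies, because it allows indices to enter $T$ between GROW instructions. Hence $\mu(\Omega)\le\Lambda$ for the choice

$$\Lambda=1+2^{12}6^4+290\zeta^{-4}=O(R^4).$$

Now $\Delta=O(R^9)$, the bound (11) holds, and $\log B'=O(\log2R)$. The TRACE instructions, with the ACCEPT instructions that follow them, have total length $O(R^5\log2R\,\log2\kappa)$. The rest of the program has length $O(\Delta\log\Delta)=O(R^9\log2R)$, as before. We have obtained the second bound:

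> Programs of length $O(R^{10}\log2\kappa)$ produce all the required representations.

Running whichever of the two searches has the smaller length bound proves the theorem. ∎

## 6 Conclusions

For an arbitrary pair of orthonormal bases, $\ell_1$ minimization is guaranteed to solve $(P_0)$ only up to $0.9142/M$ terms. We have shown that $(P_0)$ can be solved in polynomial time up to $C/M$ terms for every fixed $C$, provided that some solution has bounded cancellation $\kappa(\gamma)$. The argument rests on the fact that $O(1/M)$ atoms, even if dependent, have only a bounded number of approximate dependencies.

For fixed $R$, the best exponent for listing the irreducible representations with $M^2K_1K_2\le R$ and $\kappa(\gamma)\le\kappa$ has order $\log2\kappa$. For fixed $\kappa\ge4$, its order lies between $R$ and $R\log2R$. The lower bounds concern listing, and make no claim about the cost of finding a single solution.

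The absolute constants in our exponents are very large, so the search is not a practical substitute for linear programming. It remains open whether the two bounds can be combined into one exponent of order $R\log2\kappa$.

## References

[1] D. L. Donoho & X. Huo (2001) *Uncertainty Principles and Ideal Atomic Decomposition*, IEEE Trans. Inform. Theory 47.

[2] M. Elad & A. M. Bruckstein (2002) *A Generalized Uncertainty Principle and Sparse Representation in Pairs of Bases*, IEEE Trans. Inform. Theory 48.

[3] A. Feuer & A. Nemirovski (2003) *On Sparse Representation in Pairs of Bases*, IEEE Trans. Inform. Theory 49.

[4] P. L. Dragotti & Y. M. Lu (2014) *On Sparse Representation in Fourier and Local Bases*, IEEE Trans. Inform. Theory 60; arXiv:1310.6011.

[5] M. Abo Khamis, A. C. Gilbert, H. Q. Ngo & A. Rudra (2014) *Sparse Approximation, List Decoding, and Uncertainty Principles*, arXiv:1404.5190.

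[6] E. Candès & J. Romberg (2006) *Quantitative Robust Uncertainty Principles and Optimally Sparse Decompositions*, Found. Comput. Math. 6.

[7] J. A. Tropp (2008) *On the Conditioning of Random Subdictionaries*, Appl. Comput. Harmon. Anal. 25.

[8] P. Kuppinger, G. Durisi & H. Bölcskei (2012) *Uncertainty Relations and Sparse Signal Recovery for Pairs of General Signal Sets*, IEEE Trans. Inform. Theory 58; arXiv:1102.0522.

[9] D. L. Donoho & P. B. Stark (1989) *Uncertainty Principles and Signal Recovery*, SIAM J. Appl. Math. 49.

[10] J. A. Kelner, F. Koehler, R. Meka & D. Rohatgi (2023) *Feature Adaptation for Sparse Linear Regression*, arXiv:2305.16892.

[11] R. O. Schmidt (1986) *Multiple Emitter Location and Signal Parameter Estimation*, IEEE Trans. Antennas Propag. 34.

[12] D. L. Donoho, Y. Tsaig, I. Drori & J.-L. Starck (2012) *Sparse Solution of Underdetermined Systems of Linear Equations by Stagewise Orthogonal Matching Pursuit*, IEEE Trans. Inform. Theory 58.

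[13] G. Pisier (1981) *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle, École Polytechnique.

[14] D. Russo & B. Van Roy (2013) *Eluder Dimension and the Sample Complexity of Optimistic Exploration*, Advances in Neural Information Processing Systems 26.

[15] J. Błasiok, P. Lopatto, K. Luh, J. Marcinek & S. Rao (2019) *An Improved Lower Bound for Sparse Reconstruction from Subsampled Hadamard Matrices*, Proc. IEEE FOCS.
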